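\documentclass{amsart}
\usepackage{mathrsfs,amsmath,amssymb}
\usepackage{fullpage}

\newtheorem{teo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{rem}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{L\"owner hull of the free Jacobi process and Brown measure of its complexification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Substituting a free multiplicative Brownian motion $b_t$ for the unitary one in the definition of the free Jacobi process produces the non self-adjoint operator $Pb_tQb_t^{-1}P$. We compute its Brown measure at any time $t>0$ and for any non degenerate elliptic noise. The projections $P,Q$ are free from the noise, are in arbitrary relative position, and are normalized by $0<\tau(P)\le\min(\tau(Q),1-\tau(Q))$. The measure is absolutely continuous. It is the image of a uniform measure on a planar region, built from the density of the free Jacobi process, under an explicit homeomorphism given by the characteristic flow. For circular noise, its support is the closure of the interior of the L\"owner hull of this flow. We also prove that the empirical eigenvalue distribution of the corresponding $GL(N,\mathbb C)$ model converges in probability to this measure, and that the measures attached to different noises are quasiconformal images of each other.
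\end{abstract}
\maketitle

\section{Introduction}
The free Jacobi process $J_t=PY_tQY_t^{\star}P$ records the angles between two orthogonal projections when one of them is rotated by a free unitary Brownian motion $Y_t$ (\cite{Dem}). It is the basic example of Voiculescu's liberation (\cite{Voi}). When both projections have trace $1/2$, its spectral distribution can be read from that of a free unitary Brownian motion (\cite{DHH}, \cite{IU}). Other traces are harder, since the evolution equation then contains a singular potential. For $P=Q$, Demni and Hmidi integrated the characteristics of this equation (\cite{DHm}). Demni and Hamdi then recognized a radial L\"owner flow, which maps a certain domain conformally onto the unit disc, and they raised the problem of understanding the boundary of this domain (\cite{DH}). Hamdi later used the flow to obtain the Lebesgue decomposition of the law of $J_t$ for arbitrary pairs (\cite{Ham}, see also \cite{CK}).

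In these works the L\"owner domain is an auxiliary object. Its analogue for $Y_t$ alone, introduced by Biane (\cite{Bia}), is known to have a spectral meaning. Hall and Kemp showed that its boundary encloses the Brown measure of the free multiplicative Brownian motion $b_t$, the large-size limit of the Brownian motion on $GL(N,\mathbb C)$ (\cite{HK}). Driver, Hall and Kemp computed this measure (\cite{DHK}), and their theorem was extended to unitary initial conditions in \cite{HZ} and to elliptic noises in \cite{HH}. The convergence of the eigenvalues was proved by Brailovskaya, Cook, Kemp and Parraud (\cite{BCKP}). To our knowledge, there is no counterpart of this theory for the Jacobi process with general traces. The closest results concern other models: the support of the Brown measure of $Y_tP$ (\cite{DH2}), the process $Ph_tPh_t^{-1}P$ with $h_t=b_tb_t^\star$, whose spectrum is real (\cite{ADG}), and the non Hermitian Marchenko-Pastur law (\cite{ABK}).

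Here we supply this counterpart. Our object is the \emph{complex free Jacobi process}
\begin{equation*}
J_t^{\zeta}:=Pb_tQb_t^{-1}P,
\end{equation*}
where $b_t$ is free from $\{P,Q\}$ and is driven by an elliptic noise of parameter $\zeta$. The value $\zeta=0$ gives the circular noise and $\zeta=1$ gives back $J_t$. Assume that $t>0$, $|\zeta|<1$ and $0<\tau(P)\le\min(\tau(Q),1-\tau(Q))$; other traces reduce to these by elementary symmetries. Let $\rho_t$ be the spectral density of $J_t$. We prove in Theorem \ref{Main} that the Brown measure of $J_t^\zeta$ is the image of the measure $dx\,dy/(2\pi)$ on
\begin{equation*}
\{(x,y):\ 0<x<1,\ |y|<\pi\rho_t(x)\}
\end{equation*}
under an explicit homeomorphism, namely the characteristic flow run backward during the complex time $(1-\zeta)t$. When $\zeta=0$, the support is the closure of the interior of the L\"owner hull. In particular, off the real axis, the boundary studied in \cite{DH} is the edge of a Brown measure. Under the same assumptions, Theorem \ref{Mat} shows that the empirical eigenvalue distribution of the matrix model converges in probability to this measure.

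We follow the Hamilton-Jacobi strategy of \cite{DHK}, and the idea of treating the ellipticity as a complex time comes from \cite{HH}. Three further steps are needed. First, we regularize the determinant by two positive $2\times2$ matrices instead of a scalar, which yields a closed equation. Second, we do not integrate this equation: its $GL(2,\mathbb C)$ symmetry gives an exact identity between the complex and the unitary processes. Third, we must show that the resulting parametrization has no fold. We deduce this from the positivity of the Brown measures for all values of $\zeta$ at once, through the open mapping theorem.

Section 2 fixes the notations and recalls the flow. In Section 3, we linearize the flow and study its boundary values, and in Section 4 we derive the identity just mentioned. The Brown measure is computed in Section 5 and the matrix model is treated in Section 6. The last section deals with the dependence on $\zeta$ and returns to the case of a single projection.

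\section{Reminder and notations}
Let $\mathscr A$ be a von Neumann algebra with a faithful normal tracial state $\tau$, and let $\Delta(a)=\exp\tau(\log|a|)$ be the Fuglede-Kadison determinant. Fix two orthogonal projections $P,Q\in\mathscr A$ with traces $p,q$. Write $P_1=P$, $P_2={\bf 1}-P$, $Q_1=Q$, $Q_2={\bf 1}-Q$ and $p_i=\tau(P_i)$. We assume throughout that
\begin{equation}\label{Ranks}
p>0,\qquad \alpha:=q-p\ge0,\qquad \beta:=1-p-q\ge0.
\end{equation}
For $\zeta=|\zeta|e^{i\varphi}$ in the closed unit disc, set
\begin{equation}\label{Noise}
Z_t:=e^{i\varphi/2}\left(i\sqrt{\frac{1+|\zeta|}{2}}\,\mathsf s_t+\sqrt{\frac{1-|\zeta|}{2}}\,\mathsf s'_t\right),\qquad db_t=dZ_t\,b_t-\frac{\zeta}{2}b_t\,dt,\quad b_0={\bf 1},
\end{equation}
where $\mathsf s,\mathsf s'$ are semicircular Brownian motions, free from each other and from $\{P,Q\}$. For an adapted process $a$, the It\^o rules (\cite{BS}, \cite{Nik}) read
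\begin{equation}\label{Ito}
dZ\,a\,dZ^\star=dZ^\star a\,dZ=\tau(a)\,dt,\qquad dZ\,a\,dZ=-\zeta\,\tau(a)\,dt.
\end{equation}
They imply that $b_t$ is invertible and that $\Delta(b_t)=1$. For $\zeta=1$, $b_t=Y_t$ is the free unitary Brownian motion. The Brown measure (\cite{Bro}) of $J_t^\zeta=Pb_tQb_t^{-1}P$ in $P\mathscr AP$ is
\begin{equation*}
\mu_t^\zeta:=\frac1{2\pi}\nabla^2L_t^\zeta,\qquad L_t^\zeta(\lambda):=\log\Delta(J_t^\zeta-\lambda P_1+P_2).
\end{equation*}
We do not normalize it, so its total mass is $p$. In particular $\mu_t:=\mu_t^1$ is the spectral distribution of $J_t$, and we put
\begin{equation*}
G_t(\lambda):=\int\frac{\mu_t(du)}{\lambda-u},\qquad \lambda\in\mathbb S:=\mathbb C\setminus[0,1].
\end{equation*}

Introduce the polynomials
\begin{equation*}
E(\lambda,G):=(\alpha-\beta)^2+4(\alpha+\lambda G)(\beta+(\lambda-1)G),\qquad v(\lambda,G):=\alpha(1-\lambda)-\beta\lambda+2\lambda(1-\lambda)G,
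\end{equation*}
and write $E_t(\lambda)$, $v_t(\lambda)$ for their values at $G=G_t(\lambda)$. They satisfy $v=-\partial_GE/4$ and
\begin{equation}\label{Energy}
v^2=\alpha^2(1-\lambda)+\beta^2\lambda-\lambda(1-\lambda)E.
\end{equation}
The evolution equation of the free Jacobi process (\cite{CK}, Theorem 1.4) is
\begin{equation}\label{Pde}
\partial_tG_t(\lambda)=\frac14\,\partial_\lambda[E_t(\lambda)].
\end{equation}
A \emph{characteristic} is a solution in $\mathbb S$ of $\dot\lambda(s)=v_s(\lambda(s))$. Along it, $E$ is constant and
\begin{equation}\label{Lin}
2\ddot\lambda=(2\lambda-1)E+\beta^2-\alpha^2.
\end{equation}
The solution of \eqref{Lin} with initial position $\lambda$ and initial velocity $v$ is the entire function
\begin{equation*}
\Psi_s(\lambda,v,E):=\lambda+v\,\frac{\sinh(s\sqrt E)}{\sqrt E}+\left[(2\lambda-1)E+\beta^2-\alpha^2\right]\frac{\cosh(s\sqrt E)-1}{2E}.
\end{equation*}
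For $\sigma\in\mathbb C$ and a fixed $t>0$, define
\begin{equation}\label{Flow}
\Phi_\sigma(\lambda,G):=\Psi_{-\sigma}\big(\lambda,v(\lambda,G),E(\lambda,G)\big),\qquad \psi_\sigma(\lambda):=\Phi_{-\sigma}(\lambda,G_0(\lambda)),\qquad\chi_\sigma(\lambda):=\Phi_\sigma(\lambda,G_t(\lambda)).
\end{equation}
Both $\psi_\sigma$ and $\chi_\sigma$ are holomorphic in $\mathbb S$. Since $v_t\sim-\lambda$ and $E_t\to1$ at infinity, we have $\chi_\sigma(\lambda)\sim e^\sigma\lambda$ there.

We finally recall the link with the L\"owner equation (\cite{DH}, \cite{Ham}). Write $\lambda=(1+z)^2/(4z)$ with $0<|z|<1$, and set
\begin{equation*}
r(\lambda):=\sqrt{\lambda(\lambda-1)}=\frac{1-z^2}{4z},\qquad F_s:=2rG_s,\qquad M:=r\left(\frac\alpha\lambda+\frac\beta{\lambda-1}\right).
\end{equation*}
As functions of $z$, $F_s$ and $M$ are Herglotz transforms of positive measures of masses $2p$ and $1-2p$. Hence $\Re F_s>0$, $\Re M\ge0$ and $|F_s|+|M|\le2/(1-|z|)$. Moreover,
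\begin{equation}\label{Fact}
v_s=-r(F_s+M),\qquad E_s=(\alpha+\beta)^2+F_s(F_s+2M).
\end{equation}
The characteristics solve the radial L\"owner equation $\dot z=z(F_s+M)$. Thus $|z|$ increases along them and they can always be continued backward to time zero. By symmetry and uniqueness, a non real characteristic never meets $\mathbb R$. The map $\psi_t$ is conformal from
\begin{equation*}
\Lambda_t:=\{\lambda\in\mathbb S:\ \psi_s(\lambda)\in\mathbb S\ \text{ for all } s\in[0,t]\}
\end{equation*}
onto $\mathbb S$, with inverse $\chi_t$. We call $\mathbb C\setminus\Lambda_t$ the \emph{L\"owner hull}.

\section{The flow in complex time: linearization and boundary values}
We first lift $\Phi_\sigma$ to $SL(2,\mathbb C)$. For $g$ in this group, put $\ell(g):=-g_{12}g_{21}=1-g_{11}g_{22}$, and define
\begin{equation*}
g(\lambda):=\begin{pmatrix}1-\lambda&-\lambda\\1&1\end{pmatrix},\qquad K(\lambda,G):=\begin{pmatrix}q-1/2&\alpha+\lambda G\\ \beta+(\lambda-1)G&1/2-q\end{pmatrix}.
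\end{equation*}
Then $K^2=(E/4)I$. If $\omega$ is a traceless matrix and dots denote derivatives at $s=0$ along $g(\lambda)e^{s\omega}$, one checks that
\begin{equation}\label{Moment}
\dot\ell=(\lambda-1)\omega_{12}+\lambda\omega_{21},\qquad \Tr(K\omega)=G\dot\ell+\alpha\dot g_{21}+\beta\dot g_{22}.
\end{equation}
If $\ell(g)\ne0,1$, then no entry of $g$ vanishes and
\begin{equation}\label{Torus}
g=d_1\,g(\ell(g))\,d_2,\qquad d_k=\diag(r_k,1/r_k),\qquad g_{21}=\frac{r_2}{r_1},\quad g_{22}=\frac1{r_1r_2}.
\end{equation}

\begin{lem}\label{Sympl}
Let $\sigma\in\mathbb C$, $\hat g:=g(\lambda)e^{\sigma K(\lambda,G)}$ and $\hat\lambda:=\ell(\hat g)$. Then $\hat\lambda=\Phi_\sigma(\lambda,G)$. On the open subset $\{\hat\lambda\neq0,1\}$ of $\mathbb C^2$, set $\hat G:=G/(\hat g_{21}\hat g_{22})$. The map $(\lambda,G)\mapsto(\hat\lambda,\hat G)$ is one-to-one there, and
\begin{equation}\label{Form}
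\hat G\,d\hat\lambda+\alpha\frac{d\hat g_{21}}{\hat g_{21}}+\beta\frac{d\hat g_{22}}{\hat g_{22}}=G\,d\lambda+\frac\sigma4\,dE.
\end{equation}
In particular, $d\hat G\wedge d\hat\lambda=dG\wedge d\lambda$.
\end{lem}
\begin{proof}
The matrix $\tilde K:=g(\lambda)Kg(\lambda)^{-1}=\hat gK\hat g^{-1}$ does not depend on $\sigma$. A direct computation shows that $K(\lambda,G)$ is the only traceless matrix such that
\begin{equation}\label{Three}
K_{11}=q-\frac12,\qquad\tilde K_{11}=p-\frac12,\qquad\tilde K_{21}=-G.
\end{equation}
With $\epsilon=\diag(1,-1)$, we have $\Tr(\epsilon\hat g\epsilon\hat g^{-1})=2-4\hat\lambda$ and $[K,[K,\epsilon]]=E\epsilon-2(2q-1)K$. Since $(2p-1)(2q-1)=\beta^2-\alpha^2$, the function $\sigma\mapsto\hat\lambda$ solves \eqref{Lin}. Its derivative at $\sigma=0$ is $-v$ by \eqref{Moment}, whence $\hat\lambda=\Phi_\sigma(\lambda,G)$.

Now write $\hat g=d_1g(\hat\lambda)d_2$ as in \eqref{Torus}. The characterization \eqref{Three} gives $d_2Kd_2^{-1}=K(\hat\lambda,\hat G)$. Hence the matrix $\check g:=g(\hat\lambda)e^{-\sigma K(\hat\lambda,\hat G)}$ equals $d_1^{-1}g(\lambda)d_2^{-1}$. We recover $\lambda=\ell(\check g)$ and $G=\hat G/(\check g_{21}\check g_{22})$, which proves injectivity.

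Finally, we compute the form $\Tr(K\hat g^{-1}d\hat g)$ in two ways. The factorization $\hat g=g(\lambda)e^{\sigma K}$ gives $G\,d\lambda+\sigma\Tr(K\,dK)$, which is the right-hand side of \eqref{Form}. The factorization $\hat g=d_1g(\hat\lambda)d_2$ gives
\begin{equation*}
(2p-1)\frac{dr_1}{r_1}+\hat G\,d\hat\lambda+(2q-1)\frac{dr_2}{r_2},
\end{equation*}
which is the left-hand side.
\end{proof}

In the next proposition, the boundedness of $E_t$ and the absolute continuity of $\mu_t$ are already in \cite{DH} and \cite{Ham}. We give an independent proof, which also yields the local statements needed later. We write $(P_n,Q_n)\to(P,Q)$ when $(P_n,Q_n)$ are pairs of projections satisfying \eqref{Ranks} whose mixed moments converge to those of $(P,Q)$.

\begin{pro}\label{Bound}
Let $t>0$ and let $\mathbb C^+$ be the upper half-plane.
\begin{enumerate}
\item[(i)] $E_t$ is bounded in $\mathbb S$, and $\Im E_t(\lambda)\to0$ as $\lambda\to0$ or $\lambda\to1$.
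\item[(ii)] $\mu_t$ has a density $\rho_t$, continuous in $(0,1)$, and $\Im G_t(\lambda)\to-\pi\rho_t(x)$ as $\lambda\in\mathbb C^+$ tends to $x\in(0,1)$.
\item[(iii)] $G_t$ continues analytically from $\mathbb C^+$ across $O_t:=\{x\in(0,1):\rho_t(x)>0\}$. If $(P_n,Q_n)\to(P,Q)$, then each point of $O_t$ has a neighborhood where the corresponding continuations exist for large $n$ and converge uniformly.
\end{enumerate}
\end{pro}
\begin{proof}
Suppose that there are characteristics $\lambda_n(s)$, $0\le s\le t$, whose constants $E_n$ tend to infinity. By \eqref{Fact}, they approach $[0,1]$ uniformly in $s$. Put $f_n(u):=2\lambda_n(t/2+u|E_n|^{-1/2})-1$. By \eqref{Energy} and \eqref{Lin}, a subsequence converges in $C^1_{loc}(\mathbb R)$ to a function $f$ with values in $[-1,1]$ such that
\begin{equation*}
f''=cf,\qquad (f')^2=c(f^2-1),\qquad |c|=1.
\end{equation*}
This forces $c=-1$ and $f(u)=\cos(u-u_0)$. At the two times corresponding to $u=u_0\pm\pi/2$, the point $\lambda_n$ is close to $1/2$ and lies on the same side of $\mathbb R$, while $v\sim\mp|E_n|^{1/2}/2$. By \eqref{Fact}, the imaginary parts of $F$ and of $F+2M$ are both positive at one of these times and both negative at the other. Their real parts are positive, so $\Im E_n=\Im[F(F+2M)]$ takes both signs. This is absurd, and $E_t$ is bounded.

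By \eqref{Energy}, $v_t$ is bounded on bounded sets, hence $G_t$ is bounded near each point of $(0,1)$. Moreover, $v_t\to\alpha+2\mu_t\{0\}$ and $v_t^2\to\alpha^2$ as $\lambda\uparrow0$, so $\mu_t\{0\}=0$. Likewise $\mu_t\{1\}=0$. Thus $\mu_t$ is absolutely continuous.

For $x\in[0,1]$, let $\mathcal C_x$ be the cluster set of $(v_t,E_t)$ at $x$. It is taken from $\mathbb C^+$ if $0<x<1$, and from $\mathbb S$ if $x\in\{0,1\}$. It is compact and connected. Let $(v,E)\in\mathcal C_x\setminus\mathbb R^2$. The curve $\lambda(s):=\Psi_{s-t}(x,v,E)$ is a uniform limit of characteristics on $[0,t]$. Either $\dot\lambda(t)=v$ is not real, or $x\in\{0,1\}$ by \eqref{Energy} and then $\ddot\lambda(t)$ is not real. So $\lambda(s)\notin\mathbb R$ for $s<t$ close to $t$. Since $|z|$ increases along characteristics, $\lambda(s)$ stays in $\mathbb S$ for $0\le s<t$. It is therefore the characteristic issued from a point $\lambda_0\in\mathbb S$ with $\psi_t(\lambda_0)=x$. There are countably many such points, so $\mathcal C_x\setminus\mathbb R^2$ is countable. By connectedness, either $\mathcal C_x\subset\mathbb R^2$ or $\mathcal C_x$ is a single non real point. This proves (ii). For $x\in\{0,1\}$ the first case holds, because $(v_t,E_t)$ is real on $\mathbb S\cap\mathbb R$, and (i) follows.

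Let finally $x\in O_t$. Then $\psi_s(\lambda_0)\in\mathbb C^+$ for $s<t$, and $\Im\partial_s\psi_s(\lambda_0)<0$ at $s=t$. Hence there is $\delta>0$ such that, for $\lambda$ near $\lambda_0$, the function $s\mapsto\Im\psi_s(\lambda)$ is positive on $[0,t-\delta]$ and decreasing on $[t-\delta,t]$. Such a $\lambda$ belongs to $\Lambda_t$ as soon as $\psi_t(\lambda)\in\mathbb C^+$. Since $\psi_t$ is one-to-one in $\Lambda_t$, we get $\psi_t'(\lambda_0)\neq0$. The local inverse of $\psi_t$ continues $\chi_t$ across $x$. It therefore continues $v_t=(\partial_s\psi_s|_{s=t})\circ\chi_t$, and $G_t$ with it. If $(P_n,Q_n)\to(P,Q)$, the maps $(s,\lambda)\mapsto\psi_s(\lambda)$ converge locally uniformly with their derivatives. The last argument then applies on a fixed neighborhood for all large $n$, which proves (iii).
\end{proof}

\section{Regularized determinants and change of the ellipticity}
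For a $2\times2$ matrix $g$ and $b\in\mathscr A$, set
\begin{equation*}
g\circ b:=\sum_{i,k}g_{ik}P_ibQ_k.
\end{equation*}
We have $g(\lambda)\circ b_t=({\bf 1}+P_1b_tQb_t^{-1}P_2)(J_t^\zeta-\lambda P_1+P_2)b_t$, and the first factor has determinant one. Together with \eqref{Torus}, this gives for $g\in SL(2,\mathbb C)$ with $\ell(g)\ne0,1$:
\begin{equation}\label{Det}
\log\Delta(g\circ b_t)=L_t^\zeta(\ell(g))+\alpha\log|g_{21}|+\beta\log|g_{22}|+\log\Delta(b_t).
\end{equation}
The last term vanishes here; we keep it because \eqref{Det} will also be used for matrices.

\begin{rem}
Identity \eqref{Det} does not need $\alpha,\beta\ge0$. Applied to the pair $({\bf 1}-P,{\bf 1}-Q)$, it shows that the Brown measure for this pair is $\mu_t^\zeta+\alpha\delta_0+\beta\delta_1$. Replacing $Q$ by ${\bf 1}-Q$ changes $J_t^\zeta$ into $P-J_t^\zeta$. Exchanging $P$ and $Q$ only changes the mass at zero, since $b_t^{-1}$ and $b_t$ have the same $\star$-distribution. These operations reduce any pair of non trivial projections to \eqref{Ranks}.
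\end{rem}

Let $\mathcal P$ be the set of pairs $A=(A_1,A_2)$ of positive definite $2\times2$ matrices. For $A\in\mathcal P$, define
\begin{equation*}
\mathbf A:=A_1\otimes P_1+A_2\otimes P_2\in M_2(\mathscr A),\qquad V:=\begin{pmatrix}b_tQ_1\\ b_tQ_2\end{pmatrix},\qquad T:=V^\star\mathbf AV,\qquad \mathcal S_t^\zeta(A):=\tau(\log T).
\end{equation*}
The operator $T$ is positive and invertible. If $g_1,g_2$ are the rows of $g$, let $A[g,\eta]$ be the pair $(g_i^\star g_i+\eta^2I)_{i=1,2}$. Then
\begin{equation}\label{Reg}
\mathcal S_t^\zeta(A[g,\eta])=\tau\left(\log\left(|g\circ b_t|^2+\eta^2V^\star V\right)\right)\longrightarrow2\log\Delta(g\circ b_t),\qquad\eta\downarrow0.
\end{equation}
For $A\in\mathcal P$ and a pair $X=(X_1,X_2)$ of Hermitian matrices, put
\begin{equation*}
X_+:=X_1+X_2,\qquad W:=\sum_i(p_iA_i-A_iX_iA_i),\qquad K:=\sum_iX_iA_i-\frac I2,
\end{equation*}
\begin{equation*}
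\mathcal H_\zeta(A,X):=\Tr(X_+W)+\Re\left[\zeta\left(\Tr K^2-\frac12\right)\right].
\end{equation*}
We call $X$ \emph{admissible} at $A$ if $0\le X_i\le p_iA_i^{-1}$ for $i=1,2$. Gradients are taken with respect to the pairing $\sum_i\Tr(X_iA_i)$.

\begin{pro}\label{HJ}
Let $|\zeta|\le1$. The gradient $X=\nabla\mathcal S_t^\zeta(A)$ is admissible, the associated matrix $K$ is traceless, and
\begin{equation*}
\partial_t\mathcal S_t^\zeta(A)=\mathcal H_\zeta(A,\nabla\mathcal S_t^\zeta(A)).
\end{equation*}
\end{pro}
\begin{proof}
Let $\mathbf C:=VT^{-1}V^\star$ and let $\tau_2:M_2(\mathscr A)\to M_2(\mathbb C)$ be the entrywise trace. Differentiating in $A$ gives $X_i=\tau_2(P_i\mathbf CP_i)$. The operator $\Pi:=\mathbf A^{1/2}\mathbf C\mathbf A^{1/2}$ is an orthogonal projection, so $0\le\mathbf C\le\mathbf A^{-1}$ and $X$ is admissible. We also have
\begin{equation*}
\tau_2(\mathbf C)=X_+,\qquad\tau_2(\mathbf A-\mathbf A\mathbf C\mathbf A)=W,\qquad\tau_2(\mathbf C\mathbf A)=K+\frac I2,
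\end{equation*}
and the trace of the last matrix is $\tau(T^{-1}T)=1$. By \eqref{Noise} and \eqref{Ito},
\begin{equation*}
dT=V^\star(dZ^\star\mathbf A+\mathbf A\,dZ)V+\left[V^\star\tau_2(\mathbf A)V-\Re(\zeta)T\right]dt.
\end{equation*}
Consequently,
\begin{align*}
\tau(T^{-1}dT)&=\left[\Tr\big(X_+\tau_2(\mathbf A)\big)-\Re\zeta\right]dt,\\
\frac12\tau(T^{-1}dT\,T^{-1}dT)&=\left[\Tr\big(X_+\tau_2(\mathbf A\mathbf C\mathbf A)\big)-\Re\big(\zeta\Tr(K+I/2)^2\big)\right]dt.
\end{align*}
By It\^o's formula, $d\tau(\log T)$ is the difference of these two expressions.
\end{proof}

The function $\mathcal S_t^\zeta$ is smooth in $A$, with derivatives continuous in $(t,A)$, so the method of characteristics applies. The next lemma keeps the backward characteristics inside $\mathcal P$. It is a form of the classical contraction property of Riccati equations (see e.g. \cite{Bou}). Let $\gamma(A)$ be the least $\gamma\ge1$ such that $\gamma^{-1}A_2\le A_1\le\gamma A_2$.

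\begin{lem}\label{Back}
Let $X(s,A)$ be admissible, continuous on $[0,t]\times\mathcal P$ and locally Lipschitz in $A$. For any terminal value $A(t)\in\mathcal P$, the equation $\dot A=-\partial_X\mathcal H_\zeta(A,X(s,A))$ has a solution in $\mathcal P$ on $[0,t]$, and $\gamma(A(s))\le\gamma(A(t))$.
\end{lem}
\begin{proof}
After reversing time, the equation reads
\begin{equation*}
A_i'=W-A_iX_+A_i+\zeta A_iK+\bar\zeta K^\star A_i,
\end{equation*}
where $W\ge0$ and $X_+\ge0$. Let $\gamma:=\gamma(A(t))$, $D:=\gamma A_2-A_1$ and $R:=\zeta K-\gamma X_+A_2$. Then
\begin{equation*}
D'-DR-R^\star D=(\gamma-1)W+(\gamma^2-\gamma)A_2X_+A_2+DX_+D\ge0.
\end{equation*}
By variation of constants, $D$ remains non negative, and so does $\gamma A_1-A_2$. Admissibility now gives $W\le\gamma A_i$, $X_+\le\gamma A_i^{-1}$ and $\|A_i^{1/2}KA_i^{-1/2}\|\le\gamma+1/2$. Thus $A_i^{-1/2}A_i'A_i^{-1/2}$ is bounded, and the solution stays in a compact subset of $\mathcal P$.
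\end{proof}

We can now compare the complex process with the unitary one. For $m\in GL(2,\mathbb C)$, write $m^\star Am:=(m^\star A_1m,m^\star A_2m)$.

\begin{pro}\label{Transport}
Let $|\zeta|\le1$, $\sigma:=(1-\zeta)t$ and $A\in\mathcal P$. Let $K$ be the matrix associated with $(A,\nabla\mathcal S_t^1(A))$ and $m:=e^{\sigma K}$. Then
\begin{equation*}
\mathcal S_t^\zeta(m^\star Am)=\mathcal S_t^1(A)+\Re\left[\sigma\left(\Tr K^2+\frac12\right)\right].
\end{equation*}
\end{pro}
\begin{proof}
Consider Hamilton's equations $\dot A=-\partial_X\mathcal H_\zeta$, $\dot X=\partial_A\mathcal H_\zeta$. By Proposition \ref{HJ}, a solution with $X(0)=\nabla\mathcal S_0^\zeta(A(0))$ satisfies $X(s)=\nabla\mathcal S_s^\zeta(A(s))$ as long as $A(s)\in\mathcal P$, and then
\begin{equation}\label{Action}
\frac d{ds}\mathcal S_s^\zeta(A(s))=\mathcal H_\zeta-\sum_i\Tr(X_i\,\partial_{X_i}\mathcal H_\zeta).
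\end{equation}
For $\zeta=1$, Lemma \ref{Back} provides such a solution $(A(s),X(s))$ on $[0,t]$ with $A(t)=A$.

The canonical transformations $(A,X)\mapsto(m^\star Am,m^{-1}X(m^{-1})^\star)$ change $K$ into $m^{-1}Km$ and leave every $\mathcal H_\zeta$ invariant. They are generated by the functions $\Re\Tr(K\omega)$, $\omega\in M_2(\mathbb C)$. By Noether's theorem, $K$ is therefore constant along $(A(s),X(s))$. With $c:=1-\zeta$, the vector field of $\mathcal H_\zeta-\mathcal H_1$ is
\begin{equation*}
\dot A_i=cA_iK+\bar cK^\star A_i,\qquad\dot X_i=-cKX_i-\bar cX_iK^\star,
\end{equation*}
which is the infinitesimal transformation in the direction $cK$. Hence the image of $(A(s),X(s))$ under $m_s:=e^{scK}$ solves Hamilton's equations for $\mathcal H_\zeta$. It stays in $\mathcal P$ and has the same initial value, and $\mathcal S_0^\zeta$ does not depend on $\zeta$. The right-hand side of \eqref{Action} is invariant under the transformations. Since $\Tr K=0$, it exceeds its value for $\zeta=1$ by $\Re[c(\Tr K^2+1/2)]$. Integrating over $[0,t]$ ends the proof.
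\end{proof}

\section{Brown measure of the complex free Jacobi process}
Fix $t>0$ and consider the open set
\begin{equation*}
\mathscr D_t:=\{(x,y):\ 0<x<1,\ |y|<\pi\rho_t(x)\},
\end{equation*}
whose area is $2\pi p$. We view it as a real-analytic surface in $\mathbb C^2$ through
\begin{equation}\label{Embed}
(x,y)\longmapsto(\lambda,G)=\big(x,\ \Re G_t(x+i0)-iy\big).
\end{equation}
It fills the gap between the two boundary values of the graph $\Gamma_t:=\{(\lambda,G_t(\lambda)):\lambda\in\mathbb S\}$. On the surface $\Sigma_t:=\mathscr D_t\cup\Gamma_t$ we have $d[L_t^1(\lambda)]=\Re(G\,d\lambda)$, and we put
\begin{equation*}
U_\sigma(\lambda,G):=L_t^1(\lambda)+\frac14\Re\left[\sigma(E(\lambda,G)+1)\right].
\end{equation*}
A point $\xi\in\Sigma_t$ is \emph{regular} for $\sigma$ if $\Phi_\sigma(\xi)\ne0,1$ and the real differential of $\Phi_\sigma|_{\Sigma_t}$ at $\xi$ is invertible. In the next lemma we let the projections vary, in view of Section 6.

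\begin{lem}\label{Key}
Let $|\zeta|<1$, $\sigma=(1-\zeta)t$, let $\xi\in\Sigma_t$ be regular, and let $\hat g$ be the matrix attached to $\xi$ by Lemma \ref{Sympl}. Suppose that $(P_n,Q_n)\to(P,Q)$, and denote by $\mathcal S_t^{\zeta,n}$ the function built from $(P_n,Q_n)$. Then, for every positive sequence $\eta_n\to0$,
\begin{equation*}
\lim_{n\to\infty}\mathcal S_t^{\zeta,n}(A[\hat g,\eta_n])=2U_\sigma(\xi).
\end{equation*}
\end{lem}
\begin{proof}
We omit the index $n$ and begin with the unitary process. Apply Halmos' two projections theorem (\cite{Hal}) to $P$ and $Q':=Y_tQY_t^\star$. Since $\mu_t$ has no atom, the pair splits into three parts: $P_2\wedge Q'$, of trace $\alpha$; $P_2\wedge({\bf 1}-Q')$, of trace $\beta$; and the direct integral, with trace $\int\Tr(\cdot)\,\mu_t(du)$, of the pairs
\begin{equation*}
\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad\begin{pmatrix}u&\sqrt{u(1-u)}\\ \sqrt{u(1-u)}&1-u\end{pmatrix}.
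\end{equation*}
As $Y_tTY_t^\star=\sum_{i,k,l}(A_i)_{kl}Q'_kP_iQ'_l$, we obtain
\begin{equation}\label{Unit}
\mathcal S_t^1(A)=\alpha\log(A_2)_{11}+\beta\log(A_2)_{22}+\int\log\mathsf d(A,u)\,\mu_t(du),
\end{equation}
where $\mathsf d$ is a $2\times2$ determinant, polynomial in $u$ and in the entries of $A$. One finds $\mathsf d(A[g,0],u)=|u-\ell(g)|^2$ for $g\in SL(2,\mathbb C)$. For $A=A[g(\lambda),\eta]$, it is the determinant of $R^\star R+\eta^2I$, where $R$ has rows $(u-\lambda,\sqrt{u(1-u)})$ and $(0,1)$. That is,
\begin{equation*}
\mathsf d=(1+\eta^2)|u-\lambda|^2+\eta^2(1+u-u^2+\eta^2).
\end{equation*}
Let $K$ be the matrix of Proposition \ref{Transport} at this point $A$. For traceless $\omega$ and $m=e^{s\omega}$, the derivative of $\mathcal S_t^1(m^\star Am)$ at $s=0$ is $2\Re\Tr(K\omega)$. Moreover $m^\star A_im=A[g(\lambda)m,0]_i+\eta^2m^\star m$. Differentiating \eqref{Unit} and comparing with \eqref{Moment}, we get for bounded $\lambda$:
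\begin{equation}\label{Keta}
K=K(\lambda,G^\eta)+O\left(\eta^2+\eta^2\int\frac{\mu_t(du)}{\mathsf d}\right),\qquad G^\eta:=\int\frac{\bar\lambda-u}{\mathsf d}\,\mu_t(du).
\end{equation}

If $\xi\in\Gamma_t$, let $\lambda$ vary in a small disc of $\mathbb S$ around the first coordinate of $\xi$. Then the error term vanishes in the limit, $G^\eta\to G_t(\lambda)$ and $\mathcal S_t^1(A)\to2L_t^1(\lambda)$, all uniformly.

If $\xi\in\mathscr D_t$, take $\lambda=x+i\eta w$ with $(x,w)$ in a compact subset of $O_t\times\mathbb R$. Then $\mathsf d$ is a monic quadratic polynomial in $u$, and
\begin{equation*}
\mathsf d=|u-\nu|^2,\qquad\nu=x+i\eta\sqrt{w^2+1+x-x^2}+O(\eta^2).
\end{equation*}
By Proposition \ref{Bound} (iii), $\int\mathsf d^{-1}d\mu_t=-\Im G_t(\nu)/\Im\nu=O(1/\eta)$, and uniformly
\begin{equation*}
G^\eta=\Re G_t(\nu)-(\bar\lambda-\Re\nu)\frac{\Im G_t(\nu)}{\Im\nu}\longrightarrow\Re G_t(x+i0)-iy,\qquad y:=\frac{\pi\rho_t(x)\,w}{\sqrt{w^2+1+x-x^2}}.
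\end{equation*}
The map $(x,w)\mapsto(x,y)$ is a diffeomorphism from $O_t\times\mathbb R$ onto $\mathscr D_t$. We also have $\mathcal S_t^1(A)=2L_t^1(\nu)+O(\eta^2)\to2L_t^1(x)$, because the potentials converge off the real axis and their gradients are uniformly bounded near $x$.

In both cases, we have local coordinates on $\Sigma_t$ around $\xi$ in which the continuous maps $\ell(g(\lambda)e^{\sigma K})$ converge uniformly to $\Phi_\sigma$. The latter is a local homeomorphism at $\xi$. By the stability of the Brouwer degree, for large $n$ there are coordinates, tending to those of $\xi$, such that $m_n:=e^{\sigma K}$ and $g_n:=g(\lambda)m_n$ satisfy $\ell(g_n)=\ell(\hat g)$. Then $g_n\to\hat g$ and $m_n\to e^{\sigma K(\xi)}$. Since $\Tr K(\xi)^2=E(\xi)/2$, Proposition \ref{Transport} yields
\begin{equation*}
\mathcal S_t^{\zeta,n}(A^{(n)})\to2U_\sigma(\xi),\qquad A^{(n)}_i:=A[g_n,0]_i+\eta_n^2m_n^\star m_n.
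\end{equation*}
By \eqref{Torus}, $g_n=d_1\hat gd_2$ with diagonal matrices tending to $I$. Hence, for a constant $c$ depending only on $\xi$ and $\sigma$,
\begin{equation*}
(1-o(1))\,A[\hat g,\eta_n/c]\ \le\ (d_2^{-1})^\star A^{(n)}d_2^{-1}\ \le\ (1+o(1))\,A[\hat g,c\eta_n].
\end{equation*}
Now $\mathcal S$ is increasing in $A$, and $\mathcal S(d^\star Ad)=\mathcal S(A)+2q\log|d_{11}|+2(1-q)\log|d_{22}|$ for any invertible diagonal matrix $d$. Therefore
\begin{equation*}
\limsup_n\mathcal S_t^{\zeta,n}(A[\hat g,\eta_n/c])\le2U_\sigma(\xi)\le\liminf_n\mathcal S_t^{\zeta,n}(A[\hat g,c\eta_n]).
\end{equation*}
Since the sequence $(\eta_n)$ is arbitrary, the lemma follows.
\end{proof}

\begin{teo}\label{Main}
Assume \eqref{Ranks}, and let $t>0$, $|\zeta|<1$, $\sigma=(1-\zeta)t$. Let $\Phi_\sigma$ be defined on $\mathscr D_t$ by \eqref{Flow} and \eqref{Embed}.
\begin{enumerate}
\item[(i)] $\Phi_\sigma$ is one-to-one on $\Sigma_t$. In particular, $\chi_\sigma$ is univalent in $\mathbb S$, and $\Phi_\sigma$ is a homeomorphism from $\mathscr D_t$ onto an open set $\Omega_\sigma\subset\mathbb C$. Its Jacobian $\mathcal J_\sigma$ is positive on $\mathscr D_t$, except possibly at the preimages of $0$ and $1$.
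\item[(ii)] The Brown measure $\mu_t^\zeta$ is the image under $\Phi_\sigma$ of the measure $dx\,dy/(2\pi)$ on $\mathscr D_t$. It is absolutely continuous, and on $\Omega_\sigma\setminus\{0,1\}$ it has the positive real-analytic density $1/(2\pi\,\mathcal J_\sigma\circ\Phi_\sigma^{-1})$.
\item[(iii)] The support of $\mu_t^\zeta$ is the closure of the interior of $\mathbb C\setminus\chi_\sigma(\mathbb S)$. For $\zeta=0$, the latter set is the L\"owner hull $\mathbb C\setminus\Lambda_t$.
\end{enumerate}
\end{teo}
\begin{proof}
\emph{Step 1: regular points.} Apply Lemma \ref{Key} to the constant sequence $(P,Q)$. By \eqref{Det} and \eqref{Reg}, we have on the open set of regular points
\begin{equation}\label{Pot}
L_t^\zeta(\hat\lambda)=U_\sigma(\xi)-\alpha\log|\hat g_{21}|-\beta\log|\hat g_{22}|,\qquad\hat\lambda=\Phi_\sigma(\xi).
\end{equation}
Thus $L_t^\zeta$ is real-analytic near $\hat\lambda$, and \eqref{Form} gives $dL_t^\zeta=\Re(\hat G\,d\hat\lambda)$, that is $\hat G=2\,\partial L_t^\zeta(\hat\lambda)$. Two regular points with the same $\hat\lambda$ therefore have the same $\hat G$, and they coincide by Lemma \ref{Sympl}. Moreover, near $\hat\lambda$ the Brown measure is given by the two-form
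\begin{equation*}
\frac1{2\pi i}\,d\hat G\wedge d\hat\lambda=\frac1{2\pi i}\,dG\wedge d\lambda,
\end{equation*}
which equals $dx\wedge dy/(2\pi)$ on $\mathscr D_t$. So the density of $\mu_t^\zeta$ at the image of a regular point $\xi\in\mathscr D_t$ is $1/(2\pi\mathcal J_\sigma(\xi))$, where $\mathcal J_\sigma$ is the \emph{signed} Jacobian. Since $\mu_t^\zeta$ is a positive measure, $\mathcal J_\sigma(\xi)>0$.

\emph{Step 2: a point $\xi$ is regular as soon as $\Phi_\sigma(\xi)\ne0,1$.} On $\Gamma_t$, the non constant holomorphic map $\chi_\sigma$ is one-to-one off a discrete set by Step 1, so it has no critical point. Now fix $\xi=(x,y)\in\mathscr D_t$ and let $\zeta$ vary, so that $\sigma$ runs over the disc $\mathbb B:=\{|\sigma-t|<t\}$. The functions
\begin{equation*}
f_1(\sigma):=\partial_x\Phi_\sigma(\xi)=1+O(\sigma),\qquad f_2(\sigma):=\partial_y\Phi_\sigma(\xi)=2ix(1-x)\sigma+O(\sigma^2)
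\end{equation*}
are entire, and $\mathcal J_\sigma(\xi)=\Im(\bar f_1f_2)$. Since $\Phi_0(\xi)\neq0,1$, the set of $\sigma$ with $\Phi_\sigma(\xi)\in\{0,1\}$ is discrete. For any other $\sigma\in\mathbb B$, Step 1 excludes $\mathcal J_\sigma(\xi)<0$. The non constant meromorphic function $f_2/f_1$ thus has a non negative imaginary part on a dense subset of $\mathbb B$. By the open mapping theorem, it maps $\mathbb B$ into $\mathbb C^+$. If $\Phi_\sigma(\xi)\ne0,1$, then $f_1$ and $f_2$ do not both vanish, because $d\hat G\wedge d\hat\lambda\ne0$ on $\mathscr D_t$. Hence $\mathcal J_\sigma(\xi)>0$.

\emph{Step 3: proof of (i) and (ii).} By Steps 1 and 2, for $\sigma\in\mathbb B$, two distinct points of $\Sigma_t$ can share their image only if this image is $0$ or $1$. Suppose that this happens for $\xi_1\ne\xi_2$ at $\sigma_0\in\mathbb B$. For $\sigma\neq\sigma_0$ close to $\sigma_0$, we have $\Phi_\sigma(\xi_1)\ne0,1$, hence $\Phi_\sigma(\xi)\ne\Phi_\sigma(\xi_1)$ for all $\xi\ne\xi_1$. By Hurwitz's theorem, $\sigma\mapsto\Phi_\sigma(\xi)-\Phi_\sigma(\xi_1)$ has a zero near $\sigma_0$ for every $\xi$ near $\xi_2$, and this zero must be $\sigma_0$. So $\Phi_{\sigma_0}$ is constant near $\xi_2$, and by analyticity on $\Gamma_t$ or on a component of $\mathscr D_t$. In the second case, letting $y\uparrow\pi\rho_t(x)$ shows that the continuation of $\chi_{\sigma_0}$ is constant on an interval. Both cases contradict $\chi_{\sigma_0}(\lambda)\sim e^{\sigma_0}\lambda$.

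Assertion (i) now follows from the invariance of domain. By Step 1, $\mu_t^\zeta$ coincides with the image of $dx\,dy/(2\pi)$ on $\Omega_\sigma\setminus\{0,1\}$. This image has mass $p$ there, which is the total mass of $\mu_t^\zeta$. This proves (ii).

\emph{Step 4: the support.} The support is $\overline{\Omega_\sigma}$, and the open set $\Omega_\sigma$ does not meet $\chi_\sigma(\mathbb S)$. It remains to show that the open set
\begin{equation*}
\mathcal U:=\mathbb C\setminus\left(\overline{\Omega_\sigma}\cup\overline{\chi_\sigma(\mathbb S)}\right)
\end{equation*}
is empty. For $a\in\mathbb C$, write $a^{[s]}:=\Re a+is\Im a$. For $0<R<1$, define on the rectangle $[0,\pi]\times[-1,1]$ the map
\begin{equation*}
\Xi_R(\theta,s):=\left(\lambda^{[s]},\ v_t^{[s]},\ E_t^{[s]}-(1-s^2)(\Re F_t)^2\right)\in\mathbb C^3,
\end{equation*}
where $\lambda,v_t,E_t,F_t$ are evaluated at $z=Re^{-i\theta}$. These maps stay bounded as $R\to1$, by Proposition \ref{Bound} and because $(\Re F_t)^2\le|E_t-(\alpha+\beta)^2|$ by \eqref{Fact}. On the sides $s=\pm1$, the map $\Psi_{-\sigma}\circ\Xi_R$ describes the image of the circle $|z|=R$ under $\chi_\sigma$. On each of the other two sides it is even in $s$, so it runs along a path and back.

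Let $w\in\mathcal U$. As a function of $z$, $\chi_\sigma-w$ has one simple pole and no zero in the unit disc. The image of the circle thus winds once around $w$, and therefore $w=\Psi_{-\sigma}(\Xi_R(\theta_R,s_R))$ for some $(\theta_R,s_R)$. Along a sequence $R\to1$, we may assume that $s_R\to s$ and $\Xi_R(\theta_R,s_R)\to(x,v,E)$, with $x\in[0,1]$. There are three cases.
\begin{itemize}
\item If $x\in O_t$, then $(\Re F_t)^2\to4x(1-x)\pi^2\rho_t(x)^2$. The polynomial $E(x,\cdot)$ is real and quadratic with leading coefficient $-4x(1-x)$. Hence $v$ and $E$ are the values of our two polynomials at the point $(x,s\pi\rho_t(x))$ of $\overline{\mathscr D_t}$. So $w\in\overline{\Omega_\sigma}$, which is excluded.
\item If $x\in(0,1)\setminus O_t$, then $\Im G_t\to0$, and $(x,v,E)$ is also the limit of $\Xi_R(\theta_R,1)$. So $w\in\overline{\chi_\sigma(\mathbb S)}$, which is excluded too.
\item If $x\in\{0,1\}$, then $v\in\{\pm\alpha,\pm\beta\}$ by \eqref{Energy}, and $E$ is real by Proposition \ref{Bound} (i).
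\end{itemize}
Thus $\mathcal U$ is contained in finitely many curves $\Psi_{-\sigma}(x,v,\mathbb R)$. It is open and has zero area, hence it is empty.
\end{proof}

\section{Large-size limit of the eigenvalues}
Let $\tr$ be the normalized trace on $M_N(\mathbb C)$ and let $\|\cdot\|_r$ be the associated Schatten norms. Let $B_t$ solve \eqref{Noise} with $\mathsf s,\mathsf s'$ replaced by independent $N\times N$ Hermitian Brownian motions whose entries have variance $t/N$. For $\zeta=0$, this is the standard Brownian motion on $GL(N,\mathbb C)$. Let $(P_N,Q_N)$ be deterministic orthogonal projections in $M_N(\mathbb C)$ satisfying \eqref{Ranks}. We denote by $\mathcal S_{N,t}(A)$ the random variable $\tr\log T$ built from $(P_N,Q_N,B_t)$, and by $\mathcal S_t^{\zeta,N}(A)$ the number built from $(P_N,Q_N)$ and a free $b_t$.

The next lemma compares them by treating $\mathbb E\mathcal S_{N,t}$ as an approximate solution of the Hamilton-Jacobi equation, in the spirit of \cite{Mou}.

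\begin{lem}\label{Comp}
There is a constant $C$, depending only on $t$, such that for all $A\in\mathcal P$,
\begin{equation*}
\mathbb E\left|\mathcal S_{N,t}(A)-\mathcal S_t^{\zeta,N}(A)\right|\le C\left(\frac{\gamma(A)^2}{N^2}+\frac{\gamma(A)^{1/2}}N\right).
\end{equation*}
\end{lem}
\begin{proof}
Write $\gamma=\gamma(A)$. For $\omega\in M_N(\mathbb C)$, let $\partial_\omega$ be the derivative along $B\mapsto e^{s\omega}B$, and put
\begin{equation*}
\tilde\omega:=\mathbf A^{1/2}(I\otimes\omega)\mathbf A^{-1/2}.
\end{equation*}
Since $\|A_i^{1/2}A_k^{-1/2}\|\le\gamma^{1/2}$, we have $\|\tilde\omega\|_1\le C\gamma^{1/2}\|\omega\|_1$. With the projection $\Pi$ of the proof of Proposition \ref{HJ},
\begin{equation*}
\partial_\omega\tr\log T=2\Re(\Tr\otimes\tr)(\Pi\tilde\omega),\qquad\partial_\omega\Pi=(1-\Pi)\tilde\omega\Pi+\Pi\tilde\omega^\star(1-\Pi).
\end{equation*}
The matrices $\tilde X_i:=A_i^{1/2}X_iA_i^{1/2}$ are entrywise traces of compressions of $\Pi$. Hence $|\partial_\omega f|\le C\gamma^{1/2}\|\omega\|_1$ when $f$ is $\tr\log T$ or an entry of $\tilde X_i$.

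Set $f_u(B):=\mathbb Ef(B_uB)$ for $u\le t$. Then $\partial_\omega f_u(B)=\mathbb E[(\partial_{B_u\omega B_u^{-1}}f)(B_uB)]$. It\^o's formula and Gronwall's lemma give $\mathbb E\|B_u^{\pm1}\|_4^4\le C$, so H\"older's inequality yields $|\partial_\omega f_u|\le C\gamma^{1/2}\|\omega\|_2$. For the Euclidean norm $\|\cdot\|_2$, the covariance of $dZ$ is at most $N^{-2}dt$. The martingale $u\mapsto f_{s-u}(B_u)$ therefore shows that
\begin{equation}\label{Var}
\operatorname{Var}f(B_s)\le C\gamma N^{-2},\qquad s\le t.
\end{equation}

The rules \eqref{Ito} hold for matrices with $\tr$ in place of $\tau$. The proof of Proposition \ref{HJ} thus gives $\partial_s\mathbb E\mathcal S_{N,s}=\mathbb E\mathcal H_\zeta(A,\nabla\mathcal S_{N,s})$. Now $\mathcal H_\zeta$ is a polynomial of degree two in $(\tilde X_1,\tilde X_2)$ with coefficients $O(\gamma)$. By \eqref{Var},
\begin{equation*}
\partial_s\mathbb E\mathcal S_{N,s}=\mathcal H_\zeta(A,\nabla\mathbb E\mathcal S_{N,s})+O(\gamma^2N^{-2}).
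\end{equation*}
Let $D_s:=\mathbb E\mathcal S_{N,s}-\mathcal S_s^{\zeta,N}$, and let $X(s,A)$ be the half-sum of the two gradients, which is admissible. Since $\mathcal H_\zeta$ has degree two in $X$,
\begin{equation*}
\partial_sD_s=\big\langle\partial_X\mathcal H_\zeta(A,X(s,A)),\nabla D_s\big\rangle+O(\gamma(A)^2N^{-2}),\qquad D_0=0.
\end{equation*}
Integrating along the curve of Lemma \ref{Back} gives $|D_t(A)|\le C\gamma^2N^{-2}$. We conclude by \eqref{Var}.
\end{proof}

We also need a polynomial lower bound on a least singular value $s_{\min}$. As in \cite{BCKP}, it comes from replacing a short final increment of $B$ by a Gaussian matrix. A crude version of that argument is enough here.

\begin{lem}\label{Least}
Let $t>0$, $|\zeta|<1$, and let $g$ be a $2\times2$ matrix with no zero entry. With probability tending to one, $\|B_t\|\le N$ and $s_{\min}(g\circ B_t)\ge N^{-10}$.
\end{lem}
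\begin{proof}
Let $\delta:=N^{-12}$ and write $B_t=(I+\Theta+\mathcal R)B$, where $B:=B_{t-\delta}$ and $\Theta:=Z_t-Z_{t-\delta}$. We have $\mathbb E\Tr|B_s^{\pm1}|^2\le CN$ for $s\le t$, and $\mathbb E\Tr|\mathcal R|^2\le CN\delta^2$. So with probability tending to one, the norms of $B_t$, $B$, $B^{-1}$ are at most $N$, and the Hilbert-Schmidt norm of $\mathcal R$ is at most $N\delta$. The linear map $a\mapsto g\circ a$ multiplies this norm by a factor between $\min|g_{ik}|$ and $\max|g_{ik}|$. In particular, $\|g\circ(\mathcal RB)\|\le CN^{-10}$.

Since $|\zeta|<1$, the covariance of $\Theta$ in $\mathbb R^{2N^2}$ is at least $c\delta/N$. Given $B$ with $\|B^{-1}\|\le N$, the matrix $g\circ((I+\Theta)B)$ is then Gaussian with covariance at least $c\delta N^{-3}$. It is distributed as the sum of two independent matrices, one of which has independent complex Gaussian entries of variance $\varepsilon^2=cN^{-15}$. Each row is at distance less than $u$ from the span of the others with probability at most $u^2/\varepsilon^2$. Moreover, $s_{\min}$ is at least $N^{-1/2}$ times the least of these distances. Hence $s_{\min}\ge\varepsilon N^{-2}$ with probability at least $1-N^{-2}$. As $\varepsilon N^{-2}$ is of order $N^{-19/2}$, the lemma follows.
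\end{proof}

\begin{teo}\label{Mat}
Assume \eqref{Ranks}, let $t>0$, $|\zeta|<1$, and suppose that $(P_N,Q_N)\to(P,Q)$. Let $(\lambda_k)$ be the eigenvalues of $P_NB_tQ_NB_t^{-1}P_N$ acting on the range of $P_N$. Then $N^{-1}\sum_k\delta_{\lambda_k}$ converges weakly in probability to $\mu_t^\zeta$.
\end{teo}
\begin{proof}
Let $\hat\lambda=\Phi_\sigma(\xi)\in\Omega_\sigma\setminus\{0,1\}$, so that $\xi$ is regular. Let $(s_k)$ be the singular values of $(\hat g\circ B_t)(V^\star V)^{-1/2}$, and put
\begin{equation*}
f_N(\eta):=\mathcal S_{N,t}(A[\hat g,\eta])=\tr\log(V^\star V)+\frac1N\sum_k\log(s_k^2+\eta^2).
\end{equation*}
Take $\eta_1=N^{-1/4}$ and $\eta_2=N^{-1/8}$. Since $\gamma(A[\hat g,\eta])=O(\eta^{-2})$, Lemmas \ref{Key} and \ref{Comp} show that $f_N(\eta_1)$ and $f_N(\eta_2)$ both tend to $2U_\sigma(\xi)$ in probability. By Lemma \ref{Least}, all the $s_k$ are at least $N^{-11}$ with probability tending to one. For $s\ge N^{-11}$ and large $N$,
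\begin{equation*}
\log\frac{s^2+\eta_1^2}{s^2}\le100\,\log\frac{s^2+\eta_2^2}{s^2+\eta_1^2},
\end{equation*}
as one sees by separating $s\le\eta_1$ from $s>\eta_1$. Thus $0\le f_N(\eta_1)-f_N(0)\le100\,[f_N(\eta_2)-f_N(\eta_1)]$, and $f_N(0)\to2U_\sigma(\xi)$ in probability. Besides, $N^{-1}\log|\det B_t|=\Re\tr Z_t\to0$. Comparing the matrix version of \eqref{Det} with \eqref{Pot}, we obtain
\begin{equation*}
L_N(\hat\lambda):=\frac1N\sum_k\log|\hat\lambda-\lambda_k|\longrightarrow L_t^\zeta(\hat\lambda)\quad\text{in probability}.
\end{equation*}
On any compact set, the inequalities of Jensen and Schur give
\begin{equation*}
\int|L_N|^2\le C\Big(1+\frac1N\sum_k|\lambda_k|^2\Big)\le C\left(1+\|B_t\|_4^2\|B_t^{-1}\|_4^2\right),
\end{equation*}
and the right-hand side has bounded expectation. By uniform integrability, $\mathbb E\int|L_N-L_t^\zeta|\to0$ on compact subsets of $\Omega_\sigma$. Taking Laplacians, the empirical measures converge to $\mu_t^\zeta$ vaguely on $\Omega_\sigma$, in probability. Their total masses tend to $p=\mu_t^\zeta(\Omega_\sigma)$, so the convergence is weak on $\mathbb C$.
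\end{proof}

\section{Consequences}
The surface $\Sigma_t$ does not depend on $\zeta$, so all the Brown measures at a given time are images of each other. For the free multiplicative Brownian motion itself, such push-forward relations were discovered in \cite{DHK} and \cite{HH}.

\begin{cor}
Assume \eqref{Ranks}, and let $t>0$ and $|\zeta|<1$. The first coordinate of $\Phi_{(1-\zeta)t}^{-1}$ pushes $\mu_t^\zeta$ forward to the spectral distribution $\mu_t$ of $J_t$. Moreover, $\mu_t^\zeta$ is the image of $\mu_t^0$ under a quasiconformal homeomorphism of $\mathbb C$ whose dilatation is at most $(1+|\zeta|)/(1-|\zeta|)$, and which coincides with the conformal map $\psi_{\zeta t}$ on $\Lambda_t$.
\end{cor}
\begin{proof}
The first claim follows from Theorem \ref{Main} (ii) by integrating over $y$. For the second one, consider $f_\zeta:=\Phi_{(1-\zeta)t}\circ\Phi_t^{-1}$ on $\Phi_t(\Sigma_t)$, and set $f_\zeta(\infty)=\infty$. These maps are one-to-one, they depend holomorphically on $\zeta$ in the unit disc, and $f_0$ is the identity. They thus form a holomorphic motion. By the $\lambda$-lemma of Ma\~n\'e, Sad and Sullivan, in the extended form due to S\l odkowski (\cite{AIM}, Chapter 12), each $f_\zeta$ extends to a quasiconformal homeomorphism of the sphere with the stated dilatation. It sends $\mu_t^0$ to $\mu_t^\zeta$ by Theorem \ref{Main} (ii). On $\Lambda_t$ it equals $\chi_{(1-\zeta)t}\circ\psi_t=\psi_{\zeta t}$.
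\end{proof}

We now come back to the L\"owner domain.

\begin{cor}
Assume \eqref{Ranks} and let $t>0$. The support of $\mu_t^0$ and the L\"owner hull $\mathbb C\setminus\Lambda_t$ coincide off the real axis. If $P=Q$ and $\kappa:=2p-1$, then a non real number $\lambda$ belongs to this support if and only if
\begin{equation*}
\lambda\left(\cosh\frac{as}2-\frac1a\sinh\frac{as}2\right)^2\in[0,1]\quad\text{for some } s\in[0,t],\qquad\text{where}\quad a^2=\frac{\lambda-\kappa^2}{\lambda-1}.
\end{equation*}
\end{cor}
\begin{proof}
By Theorem \ref{Main} (iii), it suffices to show that a non real point $w\in\partial\Lambda_t$ lies in $\overline{\Omega_t}$. By symmetry, we may take $w\in\mathbb C^+$. Then $w=\Psi_{-t}(x,v,E)$ for some $x\in[0,1]$ and some non real cluster value $(v,E)\in\mathcal C_x$. The proof of Proposition \ref{Bound} shows that $x\in O_t$, so $w=\Phi_t(x,\pi\rho_t(x))\in\overline{\Omega_t}$. If $P=Q$, then $G_0=p/(\lambda-1)$, $v_0=-\lambda$ and $E_0=a^2$. Formula \eqref{Flow} then shows that the displayed expression is $\psi_s(\lambda)$.
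\end{proof}

In the variable $z$, the domain $\Lambda_t$ for $P=Q$ is the domain $\Lambda_{\kappa,t}$ of \cite{DH} with the origin removed. The non real part of its boundary therefore bounds the support of the limiting eigenvalue distribution of $P_NB_tP_NB_t^{-1}P_N$.

\begin{rem}
If $p=q=1/2$, then $M=0$ and the flow reduces to $z\mapsto ze^{-\sigma F}$. The vertical segments of $\mathscr D_t$ become, in the variable $z$, arcs of logarithmic spirals whose mass is uniform in $\log|z|$. This is the structure found in \cite{DHK}, \cite{HZ} and \cite{HH}.

If instead $P$ and $Q$ are free, then $G_t$ is stationary and $E_t\equiv1$ by \eqref{Pde}. Put $c=p+q-2pq$ and $R=2\sqrt{pq(1-p)(1-q)}$. Then $\chi_\sigma(c+R\cosh w)=c+R\cosh(w+\sigma)$ for $\Re w>0$. The support of $\mu_t^\zeta$ is thus the filled ellipse with center $c$ and semi-axes $R\cosh(\Re\sigma)$ and $R\sinh(\Re\sigma)$.
\end{rem}

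\begin{rem}
The assumption $|\zeta|<1$ is used in Step 2 of the proof of Theorem \ref{Main} and in Lemma \ref{Least}. The degenerate noises with $|\zeta|=1$, $\zeta\neq1$, are not covered. We also make no claim about points of the spectrum of $J_t^\zeta$, or outlying eigenvalues, outside the support of $\mu_t^\zeta$.
\end{rem}

\end{document}
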